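# Signal injection in saturated Permanent-Magnet Synchronous Motors: a short proof of the ripple expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensorless position estimation of a Permanent-Magnet Synchronous Motor (PMSM) at low speed exploits the ripple caused by a zero-mean periodic voltage of high pulsation $\Omega$. Jebai, Malrait, Martin and Rouchon showed by second-order averaging that this voltage adds an explicit ripple of size $1/\Omega$ to the flux, and otherwise changes the closed-loop state only by $\mathcal O(1/\Omega^2)$. This holds on bounded time intervals, for a smooth motor and controller and matched initial states. This paper gives a short self-contained proof: the deviation from the injection-free trajectory solves an exact linear equation, whose solution is integrated by parts twice. The waveform may be discontinuous, and its amplitude may depend on the state and on time. Under uniform bounds and exponential stability of the linearized closed loop, the same computation is valid for all time.

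*Index Terms:* Permanent-magnet synchronous motor, signal injection, magnetic saturation, variation of constants.

## I. Introduction

The currents of a PMSM carry little information about the rotor position near standstill. The usual remedy, which goes back to [1], [2], is to add a fast periodic voltage to the control and to read the position from the resulting current ripple. This requires a formula for the ripple that remains correct under magnetic saturation and feedback.

Such a formula is the main theoretical result of Jebai, Malrait, Martin and Rouchon [3, (22)–(26)]. They obtain it from the second-order averaging theorem with slow time [4, sections 2.9 and 3.3], by checking that the second averaged vector field vanishes. Combes *et al.* [5] apply the same theorem to general control-affine systems. They also continue the estimate to infinite time, interval by interval, when there is an exponentially stable equilibrium. Surroop *et al.* [6] write out the underlying argument in order to adapt it to pulse-width modulation, a harder case that is not considered here. It consists of a near-identity change of variables, the expansion of the transformed equation, a version of Besjes' lemma, and a Gronwall comparison.

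This paper makes two contributions. The first is a proof of the result of [3] that uses no averaging theorem, no near-identity transformation and no Taylor expansion of the dynamics. The ripple appears as the boundary term of an integration by parts, and a second integration by parts bounds the rest. The second contribution is to read off from the same identity an infinite-time estimate of the kind found in [5], assuming uniform bounds and an exponentially stable linearization.

The ingredients are classical. The linear equation comes from Hadamard's form of the mean value theorem, and its solution is a relative of Alekseev's nonlinear variation of constants formula [7]. Morosi and Pizzocchero [8] express the error of first-order averaging exactly through the fundamental matrix of the linearized averaged system. Integration by parts is a standard tool for oscillatory inputs [9], [10], and it is stressed in [11] that averaging at first order needs no change of variables. The observation that the waveform times its primitive is an exact derivative is already in [3]. What is proposed here is the way these ideas are combined.

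Section II recalls the model. Section III states and proves the expansion, then derives the current ripple. Section IV deals with unbounded time intervals.

## II. Model of the saturated PMSM

### A. Notations

The notations for the motor are those of [3]. Subscripts $dq$, $\alpha\beta$ and $\gamma\delta$ indicate plane vectors in the rotor, stator and controller frames. The rotation by the angle $\mu$ is $M_\mu$, and $\mathcal K:=M_{\pi/2}$. Both the Euclidean norm and the induced matrix norm are written $|\cdot|$. Solutions of differential equations are absolutely continuous, and identities involving derivatives hold almost everywhere.

### B. Energy-based model

Let $\mathcal H$ be the magnetic energy as a function of the flux, and let $\mathcal I_{dq}:=\nabla\mathcal H$. Denote by $\theta$ and $\omega$ the rotor angle and speed, and by $\theta_c$ and $\omega_c$ those of the controller frame. Current, flux and voltage are related by

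$$i_{\gamma\delta}=M_{\theta-\theta_c}\,\mathcal I_{dq}\bigl(M_{\theta-\theta_c}^{\top}\phi_{\gamma\delta}\bigr),\tag{1}$$

$$\frac{d\phi_{\gamma\delta}}{dt}=u_{\gamma\delta}-Ri_{\gamma\delta}-\omega_c\mathcal K\phi_{\gamma\delta}-\omega\mathcal KM_{\theta-\theta_c}\phi_m,\tag{2}$$

$$\frac{J}{n^2}\frac{d\omega}{dt}=\frac32\,i_{\gamma\delta}^{\top}\mathcal K\bigl(\phi_{\gamma\delta}+M_{\theta-\theta_c}\phi_m\bigr)-\frac{\tau_L}{n},\tag{3}$$

$$\frac{d\theta}{dt}=\omega.\tag{4}$$

The resistance $R$, the inertia $J$, the number of pole pairs $n$ and the magnet flux $\phi_m$ are constants, and $\tau_L$ is the load torque. No particular form of $\mathcal H$ is needed below.

## III. Effect of high-frequency voltage injection

### A. Signal injection and integration by parts

The controller has an internal state $\eta$ and is given by

$$\frac{d\theta_c}{dt}=\omega_c=\Omega_c(\cdot),\qquad\frac{d\eta}{dt}=a(\cdot),\tag{5}$$

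$$u_{\gamma\delta}=\mathcal U_{\gamma\delta}(\cdot)+\widetilde u_{\gamma\delta}(\cdot)\,f(\Omega t),\tag{6}$$

where $(\cdot)$ stands for $(M_{\theta_c}i_{\gamma\delta},\theta_c,\eta,t)$. The scalar waveform $f$ is measurable, bounded and $2\pi$-periodic, and its mean is zero. Its zero-mean primitive is denoted by $F$.

With $x:=(\phi_{\gamma\delta},\omega,\theta,\theta_c,\eta)$, the closed loop (1)–(6) takes the form

$$\dot x=A(x,t)+B(x,t)f(\Omega t),\qquad B:=(\widetilde u_{\gamma\delta},0,0,0,0).\tag{7}$$

It is to be compared with the closed loop without injection,

$$\dot{\overline x}=A(\overline x,t).\tag{8}$$

The smoothness, the time interval and the initial states are implicit in [3], where they are inherited from the averaging theorem. We make them explicit, starting with the following assumption.

**(R)** The five maps $A$, $\partial_xA$, $B$, $\partial_xB$, $\partial_tB$ are defined and locally Lipschitz on an open set of pairs $(x,t)$.

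This is the case, for instance, if $\mathcal H$ is $C^3$ and $\Omega_c$, $a$, $\mathcal U_{\gamma\delta}$, $\widetilde u_{\gamma\delta}$, $\tau_L$ are $C^2$.

**Theorem.** *Assume (R), and let $\overline x$ solve (8) on a bounded interval $[0,T]$. There are constants $c,C>0$ with the following property. If $\Omega\ge1/c$ and $|x(0)-\overline x(0)|\le c$, then the solution $x$ of (7) exists on $[0,T]$, and the remainder*

$$r(t):=x(t)-\overline x(t)-\frac1\Omega B\bigl(x(t),t\bigr)F(\Omega t)\tag{9}$$

*satisfies*

$$|r(t)|\le C\Bigl(|r(0)|+\frac1{\Omega^2}\Bigr),\qquad0\le t\le T.\tag{10}$$

*In particular, if the initial states are matched, i.e. $r(0)=\mathcal O(1/\Omega^2)$, then uniformly on $[0,T]$*

$$\phi_{\gamma\delta}=\overline\phi_{\gamma\delta}+\frac{\widetilde u_{\gamma\delta}}{\Omega}F(\Omega t)+\mathcal O\Bigl(\frac1{\Omega^2}\Bigr),\tag{11}$$

$$(\omega,\theta,\theta_c,\eta)=(\overline\omega,\overline\theta,\overline\theta_c,\overline\eta)+\mathcal O\Bigl(\frac1{\Omega^2}\Bigr).\tag{12}$$

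These are equations (22)–(26) of [3]. They say that:

- the flux carries a ripple of order $1/\Omega$ and of known shape;
- the mechanical and controller states feel the injection only at order $1/\Omega^2$.

Since they imply $x-\overline x=\mathcal O(1/\Omega)$, the amplitude $\widetilde u_{\gamma\delta}$ in (11) may be evaluated along either trajectory.

*Proof.* Choose $\rho>0$ so that the compact tube $\{(y,s):0\le s\le T,\ |y-\overline x(s)|\le\rho\}$ lies in the open set of (R). Put $\xi:=x-\overline x$, and fix any $t\le T$ such that $x$ exists and stays in the tube on $[0,t]$.

Call a function of $s\in[0,t]$ *tame* if it is bounded and Lipschitz with constants independent of $t$, $\Omega$ and $x(0)$. Sums and products of tame functions are tame. By (7) and (8), $\dot x$ and $\dot{\overline x}$ are uniformly bounded. Hence the five maps of (R) are tame along $\overline x+\sigma\xi$, uniformly in $\sigma\in[0,1]$. When their arguments are omitted, they are evaluated at $(x(s),s)$.

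*1) An exact linear equation.* Subtracting (8) from (7) gives

$$\dot\xi=P\xi+Bf(\Omega s),\qquad P(s):=\int_0^1\partial_xA\bigl(\overline x(s)+\sigma\xi(s),s\bigr)\,d\sigma,\tag{13}$$

and $P$ is tame. Let the matrix $\Psi(s)$ solve $\dot\Psi=-\Psi P$ with $\Psi(t)=I$. Then $|\Psi|\le\exp(T\sup|P|)$, so $\Psi$ is tame. Since $\frac{d}{ds}(\Psi\xi)=\Psi Bf(\Omega s)$,

$$\xi(t)=\Psi(0)\xi(0)+\int_0^t\Psi B\,f(\Omega s)\,ds.\tag{14}$$

*2) A first integration by parts.* By (7), $\frac{d}{ds}(\Psi B)=w_0+w_1f(\Omega s)$, where

$$w_0:=\Psi\bigl(\partial_tB+(\partial_xB)A-PB\bigr),\qquad w_1:=\Psi(\partial_xB)B\tag{15}$$

are tame. Integrate (14) by parts, using the primitive $F(\Omega s)/\Omega$ of $f(\Omega s)$. The boundary terms turn $\xi$ into $r$ at both ends:

$$r(t)=\Psi(0)r(0)-\frac1\Omega\int_0^t\Bigl(w_0\,F(\Omega s)+w_1\,(Ff)(\Omega s)\Bigr)ds.\tag{16}$$

*3) A second integration by parts.* The function $F$ has a bounded primitive $g_0$, because it is periodic with zero mean. The function $Ff$ has the bounded primitive $g_1:=F^2/2$. Since $w_k$ is tame, for $k=0,1$ we have

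$$\int_0^tw_k\,g_k'(\Omega s)\,ds=\frac1\Omega\Bigl[w_k\,g_k(\Omega s)\Bigr]_0^t-\frac1\Omega\int_0^t\dot w_k\,g_k(\Omega s)\,ds=\mathcal O\Bigl(\frac1\Omega\Bigr).\tag{17}$$

Inserting this into (16) gives (10) for as long as $x$ stays in the tube.

Finally, $\xi-r=\mathcal O(1/\Omega)$ in the tube. For $\Omega\ge1$, (10) therefore yields $|\xi(t)|\le C'(|\xi(0)|+1/\Omega)\le2C'c$, with $C'$ independent of $c$. For $c$ small this is at most $\rho/2$. So $x$ never reaches the boundary of the tube, and it exists and satisfies (10) on all of $[0,T]$. ∎

The matrix $P$ depends on the unknown solution $x$. This is harmless, because the proof uses only a bound on $P$ and on its Lipschitz constant, and both are known in advance. It is for this reason that nothing has to be expanded or inverted.

### B. Position information in the currents

Let $\mathcal H$ be $C^3$, so that the right-hand side of (1) is a $C^2$ function of $x$. Substitute (11) and (12) into it, and set $\mu:=\overline\theta-\overline\theta_c$. This gives

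$$i_{\gamma\delta}=\overline i_{\gamma\delta}+\widetilde i_{\gamma\delta}F(\Omega t)+\mathcal O\Bigl(\frac1{\Omega^2}\Bigr),\qquad\widetilde i_{\gamma\delta}:=M_\mu\,D\mathcal I_{dq}\bigl(M_\mu^{\top}\overline\phi_{\gamma\delta}\bigr)M_\mu^{\top}\,\frac{\widetilde u_{\gamma\delta}}{\Omega},\tag{18}$$

where $\overline i_{\gamma\delta}$ is the current along $\overline x$.

When $\mathcal I_{dq}$ is invertible, $M_\mu^{\top}\overline\phi_{\gamma\delta}=\mathcal I_{dq}^{-1}(M_\mu^{\top}\overline i_{\gamma\delta})$. The ripple amplitude is then a function of the mean current, the injected voltage and the unknown angle $\mu$. This is the relation [3, (28)–(29)] from which the rotor position is estimated.

### C. Comments on the assumptions

*1) Initial states.* The condition $r(0)=\mathcal O(1/\Omega^2)$ is (11)–(12) at $t=0$, so it is necessary. It holds if $x(0)=\overline x(0)$ and $F(0)=0$.

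If instead $x(0)$ is prescribed, and the solution of (8) from $x(0)$ exists on $[0,T]$, one may take $\overline x(0):=x(0)-B(x(0),0)F(0)/\Omega$. Then $r(0)=0$, but $\overline x$ depends on $\Omega$. For large $\Omega$ and a small fixed $\rho$, all the corresponding tubes lie in one compact subset of the domain. The constants in the proof can therefore be chosen independently of $\Omega$.

*2) Time interval and order.* Consider $\dot x=x+\cos\Omega t$ with $x(0)=0$ and $\overline x\equiv0$. Its solution is

$$x(t)=\frac{\Omega\sin\Omega t-\cos\Omega t+e^t}{1+\Omega^2}.$$

For systems of the form (7), the order $1/\Omega^2$ is thus sharp, and $T=\infty$ requires a further assumption.

*3) Load steps.* The load $\tau_L$ may be any bounded measurable function of time. It enters $A$ additively and only in the $\omega$ component, so it is absent from $P$. It is also absent from $(\partial_xB)A$, because $B$ does not depend on $\omega$. Hence $P$, $w_0$ and $w_1$ remain tame, and the proof applies.

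*4) Unbounded waveforms.* It is enough that $f$ be integrable over a period, since $\int_0^T|f(\Omega s)|\,ds$ is then bounded for $\Omega\ge1$. In the definition of a tame function $w$, replace "Lipschitz" by "absolutely continuous with $\int_0^t|\dot w|\,ds$ bounded". This property holds for $x$ and $\overline x$, passes to $P$, $\Psi$, $w_0$ and $w_1$, and is all that (17) needs.

## IV. Estimate on an unbounded time interval

### A. Principle

Let $f$ be bounded as in section III-A, and let $\overline x$ solve (8) on $[0,\infty)$. Assume that the five maps of (R) are bounded and Lipschitz on a tube of fixed radius around $\overline x$. Assume also that the transition matrix $\Phi$ of the linearization $\overline P(s):=\partial_xA(\overline x(s),s)$ satisfies, for some $N,\kappa>0$,

$$|\Phi(t,s)|\le Ne^{-2\kappa(t-s)},\qquad0\le s\le t.\tag{19}$$

*Then there are $c,C>0$ such that, if $\Omega\ge1/c$ and $|x(0)-\overline x(0)|\le c$, the solution of (7) exists for all $t\ge0$ and*

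$$|r(t)|\le Ne^{-\kappa t}|r(0)|+\frac{C}{\Omega^2}.\tag{20}$$

*Proof.* The finiteness of $T$ served only to control $\Psi$ and the last integral in (17). Shrink the tube so that $|P-\overline P|\le\kappa/N$ while $x$ is inside it. Differentiating $\Psi(\sigma)\Phi(\sigma,s)$ in $\sigma$ and integrating over $[s,t]$ gives

$$\Psi(s)=\Phi(t,s)+\int_s^t\Psi(\sigma)\bigl(P(\sigma)-\overline P(\sigma)\bigr)\Phi(\sigma,s)\,d\sigma.$$

Hence $m(s):=e^{2\kappa(t-s)}|\Psi(s)|$ satisfies $m(s)\le N+\kappa\int_s^tm(\sigma)\,d\sigma$. Gronwall's inequality yields $|\Psi(s)|\le Ne^{-\kappa(t-s)}$.

By (15), $w_k=\Psi p_k$ with $p_k$ tame, so $\dot w_k=\Psi(\dot p_k-Pp_k)$. Both $w_k$ and $\dot w_k$ are therefore $\mathcal O(e^{-\kappa(t-s)})$, and (17) holds uniformly in $t$. Now (16) gives (20), and $x$ stays in the tube for the same reason as before. ∎

### B. The locked rotor

In [3] the magnetic parameters are identified with the rotor locked and with constant $\overline u_{dq}$ and $\widetilde u_{dq}$, so that

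$$\frac{d\phi_{dq}}{dt}=\overline u_{dq}-R\,\mathcal I_{dq}(\phi_{dq})+\widetilde u_{dq}f(\Omega t).$$

This equation has the form $\dot x=A+Bf(\Omega t)$, which is the only structure used to prove (10) and (20).

Suppose that $R>0$, that $\mathcal H$ is $C^3$, and that $\overline\phi_{dq}$ stays in a compact set where the Hessian of $\mathcal H$ is positive definite. Then $\overline P=-R\,D\mathcal I_{dq}(\overline\phi_{dq})$ is symmetric and uniformly negative definite, so (19) holds with $N=1$. If $\phi_{dq}(0)=\overline\phi_{dq}(0)$, then whatever the value of $F(0)$,

$$\phi_{dq}=\overline\phi_{dq}+\frac{\widetilde u_{dq}}{\Omega}F(\Omega t)+\mathcal O\Bigl(\frac{e^{-\kappa t}}{\Omega}+\frac1{\Omega^2}\Bigr),\qquad t\ge0.$$

This justifies using the expansion in steady state, where the identification measurements are taken.

## V. Conclusion

For a smooth closed loop with matched initial states, the expansion of [3] on a bounded time interval follows from one exact linear equation and two integrations by parts. The first produces the ripple. The second shows that the remainder is $\mathcal O(1/\Omega^2)$, because $F$ and $Ff$ have bounded primitives. With uniform bounds and an exponentially stable linearization, the same identity gives the estimate for all time and shows that a small initial mismatch decays exponentially.

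## References

[1] P. Jansen and R. Lorenz, "Transducerless position and velocity estimation in induction and salient AC machines," *IEEE Trans. Industry Applications*, vol. 31, pp. 240–247, 1995.

[2] M. Corley and R. Lorenz, "Rotor position and velocity estimation for a salient-pole permanent magnet synchronous machine at standstill and high speeds," *IEEE Trans. Industry Applications*, vol. 34, pp. 784–789, 1998.

[3] A. K. Jebai, F. Malrait, P. Martin, and P. Rouchon, "Sensorless position estimation of Permanent-Magnet Synchronous Motors using a saturation model," arXiv:1207.5743, 2012.

[4] J. A. Sanders, F. Verhulst, and J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed. Springer, 2007.

[5] P. Combes, A. K. Jebai, F. Malrait, P. Martin, and P. Rouchon, "Adding virtual measurements by signal injection," in *American Control Conference*, 2016, pp. 999–1005; arXiv:1510.00338.

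[6] D. Surroop, P. Combes, P. Martin, and P. Rouchon, "Adding virtual measurements by PWM-induced signal injection," arXiv:2004.07656, 2020.

[7] V. M. Alekseev, "An estimate for the perturbations of the solutions of ordinary differential equations," *Vestnik Moskov. Univ. Ser. I Mat. Meh.*, no. 2, pp. 28–36, 1961.

[8] C. Morosi and L. Pizzocchero, "On the averaging principle for one-frequency systems. Seminorm estimates for the error," arXiv:math-ph/0609037, 2006.

[9] J. Kurzweil and J. Jarník, "Limit processes in ordinary differential equations," *Z. Angew. Math. Phys.*, vol. 38, pp. 241–256, 1987.

[10] H.-B. Dürr, M. S. Stanković, C. Ebenbauer, and K. H. Johansson, "Lie bracket approximation of extremum seeking systems," *Automatica*, vol. 49, pp. 1538–1552, 2013; arXiv:1109.6129.

[11] H. S. Dumas, J. A. Ellison, and M. Vogt, "First-order averaging principles for maps with applications to beam dynamics in particle accelerators," arXiv:physics/0311058, 2003.
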